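\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Se}{\Sigma_\epsilon}
\newcommand{\Sx}{\Sigma_x}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Must One Solve for the Weights?\\
A Short Proof of the Exact Sharpness of SGD\\ in Deep Linear Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Beneventano, Chuang and Ziyin showed that the minima of a deep linear network with the least gradient fluctuation all have the same Hessian spectrum. They also computed the Hessian trace at these minima and at the flattest ones. Their proof rests on a classification of the optimal weight matrices. We give a self-contained proof of the whole theorem that needs no classification. One completed square and the AM--GM inequality bound the fluctuation from below, and the conditions for equality already determine the Hessian spectrum. The argument covers every depth, rectangular and rank-deficient teachers, singular input covariances, and all widths that can fit the teacher. It gives the spectrum explicitly, and it includes minimizers of wide networks that the classification leaves out.
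\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is often credited with finding flat minima \cite{keskar}, although curvature is also seen to grow during training \cite{cohen}. Xu, Beneventano, Chuang and Ziyin \cite{xu} account for both tendencies with a deep linear network trained on noisy labels. They model SGD at a small learning rate as choosing, among the global minima of the loss, those with the least gradient fluctuation. Their main theorem says that this choice fixes the Hessian spectrum, and it gives the Hessian trace in closed form. With isotropic label noise the trace is as small as the task allows. With anisotropic noise it can be arbitrarily larger.

The known proof first determines every layer of every minimizer, and most of its effort goes into that step. In this work, we show that the step can be omitted. The Hessian spectrum depends only on the fluctuation carried by each layer and on the normalized Gram matrices of the partial products of the layers. Both can be read off from the equality case of an elementary lower bound. We obtain:
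\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=15pt]
\item A proof of Theorem~1 of \cite{xu} in three short steps (Appendix~\ref{app:main}), in which one minimization yields all three assertions of the theorem.
\item Two additions that come from the same argument:
\begin{enumerate}[noitemsep,topsep=0pt]
\item an explicit matrix that carries all nonzero Hessian eigenvalues;
\item convergence of the sharpness as the learning rate vanishes, even if the weights are unbounded.
\end{enumerate}
\end{enumerate}
The lower bound is a weighted form of one due to Gatmiry et al.\ \cite{gatmiry}. Arditi et al.\ \cite{arditi} used its equality case for the identity teacher with invertible layers. Our contribution is to treat the equality case without any invertibility of the layers, and to pass from it directly to the Hessian.

\section{Weights or products?}

\paragraph{The route through the weights.}
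The proof in \cite{xu} imports from \cite{zxc} a description of the minimizers, restated there as Lemma~5. To obtain it, one differentiates the fluctuation along the symmetries of the loss, which gives coupled matrix balance equations (see \cite{zc} for an exposition). One then aligns the singular vectors of all layers and solves for their singular values. The trace follows by substituting these weights, and the claim about the spectrum is deduced from the uniqueness of the minimizer up to rotations of the hidden layers. The minimal sharpness is a separate lemma, proved by AM--GM and a second round of alignment and solving.

\paragraph{The weights are not unique.}
Take a three-layer network with scalar input and output and two units in each hidden layer. Let the teacher and both variances equal $1$. For every real $z$, the weights
\begin{equation}\label{eq:example}
W_3=\begin{pmatrix}1&0\end{pmatrix},\qquad
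W_2=\begin{pmatrix}1&0\\0&z\end{pmatrix},\qquad
W_1=\begin{pmatrix}1\\0\end{pmatrix}
\end{equation}
fit the teacher with minimal fluctuation: in the notation below, $t_1=t_2=t_3=\tau=1$. Rotations preserve $\|W_2\|_F^2=1+z^2$, so these minimizers are not all rotations of one another. A proof through the weights must therefore also deal with free blocks in wide layers, which Lemma~5 of \cite{xu} does not list.

\paragraph{The route through the products.}
Cut the network at a hidden layer, and multiply out the layers on each side of the cut. In \eqref{eq:example}, neither product depends on $z$. Our proof analyzes only these products. It needs no balance equations, no alignment of layers, no singular values of individual layers and no uniqueness statement. Individual weights are written down once, to exhibit one network that attains the bound.

\section{The model and its solution}

This section fixes the setting, expresses the Hessian and the fluctuation through partial products, and states the theorem. The proofs are in Appendix~\ref{app:theory}.

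\paragraph{Notation:} $\langle X,Y\rangle=\Tr[X^TY]$ is the Frobenius inner product and $\|\cdot\|$ is its norm. The Kronecker product is $\otimes$, and matrices are vectorized row by row. Square roots of positive semidefinite matrices are positive semidefinite.

\subsection{Model and loss function}

The network is $f_\theta(x)=W_D\cdots W_1x$, with $\theta=(W_1,\dots,W_D)$ and per-sample loss $\ell=\frac12\|y-f_\theta(x)\|^2$. The data satisfy
\[
y=Vx+\epsilon,\qquad x\in\mathbb{R}^{d_x},\quad y\in\mathbb{R}^{d_y},
\]
where $x$ and $\epsilon$ are independent and centered, with covariances $\Sx\succeq0$ and $\Se\succ0$.\footnote{This is the setting of \cite{xu}. Their formula contains $\Se^{-1}$, and independence is used to derive the classification they import \cite[Section~4]{zc}.}
Every hidden width is at least $r:=\rank(V\sqrt{\Sx})$, and $D\ge2$.\footnote{For $D=1$ the Hessian is the constant matrix $I\otimes\Sx$, and both formulas of Theorem~\ref{thm:main} reduce to $d_y\Tr\Sx$.}

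For $0\le k\le D$, define the partial products
\begin{equation}
A_k:=W_D\cdots W_{k+1},\qquad P_k:=\sqrt{\Se}\,A_k,\qquad Q_k:=W_k\cdots W_1\sqrt{\Sx}.
\end{equation}
Empty products are identities, so $P_D=\sqrt{\Se}$ and $Q_0=\sqrt{\Sx}$. The expected loss is
\begin{equation}\label{eq:loss}
\cL(\theta):=\E\ell=\tfrac12\|Q_D-V\sqrt{\Sx}\|^2+\tfrac12\Tr\Se .
\end{equation}
The width assumption allows the first term to vanish. Hence the set of global minima is $\cM=\{\theta:Q_D=V\sqrt{\Sx}\}$. Since $\Se$ is invertible, for each $k$ we have
\begin{equation}\label{eq:cut}
\theta\in\cM\quad\Longleftrightarrow\quad P_kQ_k=V':=\sqrt{\Se}\,V\sqrt{\Sx}.
\end{equation}

\subsection{Sharpness}

\begin{definition}
Let $H(\theta):=\nabla^2\cL(\theta)$. The sharpness is $T(\theta):=\Tr H(\theta)$.
\end{definition}

The following standard computation (compare \cite{mm,kp}) replaces the Hessian by a matrix whose size does not depend on the hidden widths.

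\begin{lemma}\label{lem:hessian}
Let
\begin{equation}\label{eq:K}
K(\theta):=\sum_{k=1}^D A_kA_k^T\otimes Q_{k-1}^TQ_{k-1}.
\end{equation}
Then $T=\Tr K$ everywhere. On $\cM$, the matrices $H$ and $K$ have the same nonzero eigenvalues, with multiplicity.
\end{lemma}

\subsection{Minimal fluctuation}

Following \cite{smith,zxc}, the analysis of \cite{xu} models SGD with learning rate $\eta$ by the entropic loss
\begin{equation}\label{eq:F}
F_\eta(\theta):=\cL(\theta)+\frac\eta4\,\E_{\mathcal B}\Big\|\frac1b\sum_{(x,y)\in\mathcal B}\nabla\ell(x,y,\theta)\Big\|^2 ,
\end{equation}
where $\mathcal B$ is a batch of $b$ independent samples. Their theorem concerns the limit $\eta\to0^+$, which they identify with minimizing the second term over $\cM$. The next lemma computes that term and justifies the identification.

\begin{lemma}\label{lem:fluct}
Let
\begin{equation}\label{eq:Phi}
\Phi(\theta):=\sum_{k=1}^D t_k,\qquad t_k:=\|P_k\|^2\|Q_{k-1}\|^2 .
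\end{equation}
Then $F_\eta\ge\cL+\frac{\eta}{4b}\Phi$, with equality on $\cM$. Every limit point, as $\eta\to0^+$, of global minima of $F_\eta$ is a minimizer of $\Phi$ over $\cM$.
\end{lemma}

We call any minimizer of $\Phi$ over $\cM$ a \emph{minimal-fluctuation solution}.

\subsection{Main Result}

Let $V'=LSR$ be a thin singular value decomposition: $S$ is a positive diagonal $r\times r$ matrix, and $L^TL=RR^T=I_r$. Put
\begin{equation}
s:=\Tr S,\qquad \tau:=s^{2(D-1)/D}(\Tr\Se\Tr\Sx)^{1/D},
\end{equation}
and, when $V'\ne0$,
\begin{equation}
G:=\frac{\Se^{-1/2}LSL^T\Se^{-1/2}}{s},\qquad N:=\frac{R^TSR}{s}.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{xu}}, with the spectrum made explicit]\label{thm:main}
Minimal-fluctuation solutions exist, and they all have the same Hessian spectrum. If $V'=0$, their Hessian vanishes. Otherwise its nonzero eigenvalues are, with multiplicity, those of
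\begin{equation}\label{eq:Kstar}
K_*:=\tau\left[G\otimes\frac{\Sx}{\Tr\Sx}+(D-2)\,G\otimes N+\frac{I_{d_y}}{\Tr\Se}\otimes N\right].
\end{equation}
Their sharpness is
\begin{equation}\label{eq:T}
T=(D-1)\,s^{(D-2)/D}(\Tr\Se\Tr\Sx)^{1/D}\Tr[\Se^{-1}LSL^T]
+d_y\,s^{2(D-1)/D}\frac{(\Tr\Sx)^{1/D}}{(\Tr\Se)^{(D-1)/D}}.
\end{equation}
The least sharpness of any global minimum of $\cL$ is
\begin{equation}\label{eq:Tmin}
\min_{\theta\in\cM}T(\theta)=D(\Tr\hat S)^{2(D-1)/D}(d_y\Tr\Sx)^{1/D},
\end{equation}
where $\hat S$ is the diagonal matrix of singular values of $V\sqrt{\Sx}$.
\end{theorem}

The idea of the proof is a shift of indices. The fluctuation pairs $P_k$ with $Q_{k-1}$, whereas the constraint \eqref{eq:cut} pairs $P_k$ with $Q_k$. In the product $t_1\cdots t_D$ the factors can be paired either way, so AM--GM separates the problem into its $D-1$ cuts. Completing a square then settles each cut.

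\section{Insights}

\paragraph{Why the last layer is different.}
The three terms of \eqref{eq:Kstar} come from the first layer, the $D-2$ middle layers and the last layer. All right-hand Kronecker factors have trace one, so the sharpness sees only the left-hand factors. That factor is $G$ for every layer except the last. This explains the split into $D-1$ equal contributions and one other in \eqref{eq:T}. The full spectrum also distinguishes the first layer.

\paragraph{All eigenvalues, without alignment.}
\begin{corollary}\label{cor:eig}
Let $V'\ne0$, and let $g_1\ge\dots\ge g_{d_y}$ be the eigenvalues of $G$. At a minimal-fluctuation solution, the nonzero Hessian eigenvalues are those of the $d_x\times d_x$ matrices
\begin{equation}
C_i:=\tau\left[g_i\frac{\Sx}{\Tr\Sx}+\Big((D-2)g_i+\frac1{\Tr\Se}\Big)N\right],\qquad i=1,\dots,d_y,
\end{equation}
taken together. Moreover, $\lambda_{\max}(H)=\lambda_{\max}(C_1)$.
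\end{corollary}

Theorem~3 of \cite{xu} computes $\lambda_{\max}(H)$ when both covariances are aligned with the singular vectors of $V'$. Corollary~\ref{cor:eig} needs no such assumption. For example, let $\Sx=I$ and let $\nu_1,\dots,\nu_{d_x}$ be the eigenvalues of $N$. For any noise covariance, the nonzero Hessian eigenvalues are then the nonzero numbers among
\[
\tau\left[\frac{g_i}{d_x}+(D-2)g_i\nu_j+\frac{\nu_j}{\Tr\Se}\right],\qquad 1\le i\le d_y,\quad 1\le j\le d_x .
\]

\section{Beyond Exact Minima}

The passage to $\eta\to0^+$ in \cite[Lemma~3]{xu} assumes a coercive loss and convergent minimizers. The loss \eqref{eq:loss} is not coercive, and by \eqref{eq:example} even the minimal-fluctuation solutions can form an unbounded set. Our argument does not need the weights to converge. The following extension reuses the notation of Appendix~\ref{app:main} and plays no part in the proof of Theorem~\ref{thm:main}.

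\begin{theorem}\label{thm:limit}
Let $V'\neq0$, and suppose that $F_\eta(\theta_\eta)\le\inf F_\eta+o(\eta)$ as $\eta\to0^+$. Then $K(\theta_\eta)\to K_*$, and $T(\theta_\eta)$ tends to the value \eqref{eq:T}.
\end{theorem}

\begin{proof}
Compare $\theta_\eta$ with a minimal-fluctuation solution, at which $\Phi=D\tau$. Lemma~\ref{lem:fluct} gives, at $\theta_\eta$,
\[
\tfrac12\|Q_D-V\sqrt{\Sx}\|^2+\tfrac{\eta}{4b}\Phi\le\tfrac{\eta}{4b}D\tau+o(\eta).
\]
Thus $\Phi\le D\tau+o(1)$, and $M:=\sqrt{\Se}\,Q_D=P_kQ_k$ tends to $V'$. The computation of \eqref{eq:square} now reads
\begin{equation}\label{eq:approx}
\|q_k-p_k^TLR\|^2\le2-2\langle M,LR\rangle/\rho_k,\qquad 1\le k\le D-1 .
\end{equation}
Since $\langle M,LR\rangle\to s$, we get $\rho_k\ge s-o(1)$. The first inequality and the identity following it in \eqref{eq:amgm} hold for all $\theta$. Together with $\Phi\le D\tau+o(1)$, they force $\rho_k\to s$, and they force the arithmetic and geometric means of $t_1,\dots,t_D$ both to tend to $\tau$. The $t_k$ are bounded, so the equality case of AM--GM at any limit point gives $t_k\to\tau$.

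The right side of \eqref{eq:approx} therefore tends to zero, and $q_k^Tq_k=M^TLR/\rho_k+o(1)\to N$. By transposition, $p_kp_k^T\to LSL^T/s$. Now use \eqref{eq:Knorm} and $T=\Tr K$.
\end{proof}

\section{Related Works}

\paragraph{Minimal fluctuation in linear networks.}
Theorem~\ref{thm:main}, apart from the expression \eqref{eq:Kstar}, is due to Xu et al.\ \cite{xu}. The minimizers were studied through balance equations in \cite{zxc,zc}. The identity $q_k^Tq_k=N$ in our proof is a form of the result of those papers that all hidden representations agree up to rotation and scale. The closest argument to ours is that of Arditi et al.\ \cite[Appendix~D.2]{arditi}. For the identity teacher with square layers, they find the optimal cumulative Gram matrices from the equality cases of Cauchy--Schwarz and AM--GM, and then recover the layers. Their argument inverts the partial products, so that one side of a cut determines the other. This is not available in the generality of Theorem~\ref{thm:main}, and our Step~1 replaces it.

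\paragraph{Hessian trace and the nuclear norm.}
Gatmiry et al.\ \cite[Section~5.2]{gatmiry} computed the minimum value of \eqref{eq:Phi} for $\Sx=I$ and $\Se=I$. The regrouping and the attaining network in our Step~2 are theirs, with the covariances inserted. The same regrouping is used in \cite{xu} for \eqref{eq:Tmin}. The inequality in Step~1 is the classical bound on the nuclear norm of a product \cite{rfp}, and its equality case is related to balanced factorizations in \cite{ding,josz}. We prove both in the form we need.

\paragraph{Hessians of deep linear networks.}
The Kronecker structure behind Lemma~\ref{lem:hessian} appears in Mulayoff and Michaeli \cite{mm}, in Kamber and Parhi \cite{kp}, and in a remark of \cite{xu}, where it serves to study the largest eigenvalue. Fang, Calhoun and Bi \cite{fang} minimize the largest eigenvalue over $\cM$, which is a different selection rule. At the minima they study, they reduce that eigenvalue to a $d_x\times d_x$ problem, as Corollary~\ref{cor:eig} does here.

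\section{Conclusion}

The Hessian spectrum at a minimal-fluctuation solution can be found without finding the solution. Optimality makes every layer carry the same fluctuation and makes every cut tight in the nuclear-norm bound. These two facts determine the spectrum, and the case of isotropic noise gives the minimal sharpness.

Our result has the same scope as the theorem it reproves. It describes minimizers of the entropic loss as $\eta\to0^+$, and it does not show that the iterates of SGD reach them. Networks narrower than $\rank V'$, which \cite{xu} mentions in a footnote, lie outside the hypothesis of that theorem and are not treated here.

\appendix

\section{Theory}\label{app:theory}

\subsection{Proof of Lemma \ref{lem:hessian}}

\begin{proof}
Since $Q_D=A_kW_kQ_{k-1}$, the Jacobian of $\theta\mapsto Q_D$ is
\[
J=\big[\,A_1\otimes Q_0^T\ \ \cdots\ \ A_D\otimes Q_{D-1}^T\,\big],
\]
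and $JJ^T=K$. By \eqref{eq:loss}, the entries of $H-J^TJ$ are $\langle Q_D-V\sqrt{\Sx},\,\partial_i\partial_jQ_D\rangle$. The diagonal entries always vanish, because $Q_D$ is affine in each single weight. On $\cM$ all entries vanish. Both claims follow, as $J^TJ$ and $JJ^T$ have the same nonzero eigenvalues, with multiplicity.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fluct}}

\begin{proof}
The per-sample gradient is
\[
\nabla_{W_k}\ell=A_k^T\big(f_\theta(x)-Vx-\epsilon\big)(W_{k-1}\cdots W_1x)^T .
\]
Write $\nabla\ell=u-v$, where $v$ is the part containing $\epsilon$. Then $u$ is a function of $x$, and it vanishes almost surely if $\theta\in\cM$. By independence, $\E[v\mid x]=0$ and
\[
\E\|v\|^2=\sum_{k=1}^D\E\|A_k^T\epsilon\|^2\;\E\|W_{k-1}\cdots W_1x\|^2=\Phi .
\]
Let $\bar u$ be the batch average of $u$. Conditioning on the inputs of the batch removes all cross terms, so the expectation in \eqref{eq:F} equals $\E\|\bar u\|^2+\Phi/b$. This proves the first claim.

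Now let $\theta_n$ minimize $F_{\eta_n}$, with $\eta_n\to0^+$ and $\theta_n\to\bar\theta$. For any $\theta'\in\cM$, the first claim gives
\[
\big[\cL(\theta_n)-\cL(\theta')\big]+\tfrac{\eta_n}{4b}\Phi(\theta_n)\le\tfrac{\eta_n}{4b}\Phi(\theta').
\]
Both terms on the left are nonnegative. Hence $\cL(\theta_n)\to\cL(\theta')$ and $\Phi(\theta_n)\le\Phi(\theta')$. By continuity, $\bar\theta\in\cM$ and $\Phi(\bar\theta)\le\Phi(\theta')$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Suppose first that $V'\ne0$, and let $\theta\in\cM$. By \eqref{eq:cut}, no $P_k$ or $Q_k$ is zero. Set
\[
p_k:=\frac{P_k}{\|P_k\|},\qquad q_k:=\frac{Q_k}{\|Q_k\|},\qquad \rho_k:=\|P_k\|\,\|Q_k\|,
\]
so that $p_kq_k=LSR/\rho_k$.

\medskip\noindent\emph{Step 1: Completing a square at each cut.}
Let $1\le k\le D-1$. We have $\langle q_k,p_k^TLR\rangle=\langle p_kq_k,LR\rangle=s/\rho_k$. Also $\|p_k^TLR\|\le1$, because $LR$ has operator norm one. Therefore
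\begin{equation}\label{eq:square}
\|q_k-p_k^TLR\|^2\le2-2s/\rho_k ,
\end{equation}
and so $\rho_k\ge s$. If $\rho_k=s$, then $q_k=p_k^TLR$, and multiplying on the left by $q_k^T$ gives $q_k^Tq_k=(p_kq_k)^TLR=R^TSR/s$. The same argument applies to the transposed factorization $q_k^Tp_k^T=R^TSL^T/\rho_k$. Thus
\begin{equation}\label{eq:gram}
\rho_k=s\quad\Longrightarrow\quad q_k^Tq_k=\frac{R^TSR}{s}\quad\text{and}\quad p_kp_k^T=\frac{LSL^T}{s}.
\end{equation}

\medskip\noindent\emph{Step 2: The minimum of $\Phi$.}
By AM--GM and Step~1,
\begin{equation}\label{eq:amgm}
\Big(\frac\Phi D\Big)^D\ \ge\ \prod_{k=1}^Dt_k\ =\ \Tr\Se\,\Tr\Sx\prod_{k=1}^{D-1}\rho_k^2\ \ge\ \tau^D ,
\end{equation}
where we used $\|P_D\|^2=\Tr\Se$ and $\|Q_0\|^2=\Tr\Sx$. To see that the bound is attained, take
\[
W_D=\Se^{-1/2}LS^{1/2},\qquad W_k=I_r\quad(1<k<D),\qquad W_1=S^{-1/2}L^T\sqrt{\Se}\,V,
\]
padded with zeros to the hidden widths. Up to padding, $P_k=LS^{1/2}$ and $Q_k=S^{1/2}R$ for $1\le k\le D-1$. This network lies in $\cM$ and has $\rho_k=s$, so $\prod_kt_k=\tau^D$. Multiply each $W_k$ by $c_k:=\sqrt{t_k/\tau}$. Since $\prod_kc_k=1$, the network stays in $\cM$, and $t_k$ becomes $t_k\prod_{j\ne k}c_j^2=t_k/c_k^2=\tau$.

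Hence $\min_{\cM}\Phi=D\tau$. At every minimizer both inequalities in \eqref{eq:amgm} are equalities, which means that
\begin{equation}\label{eq:equal}
t_1=\dots=t_D=\tau,\qquad\rho_1=\dots=\rho_{D-1}=s .
\end{equation}

\medskip\noindent\emph{Step 3: Reading off the Hessian.}
In normalized form, \eqref{eq:K} is
\begin{equation}\label{eq:Knorm}
K=\sum_{k=1}^Dt_k\,\big(\Se^{-1/2}p_kp_k^T\Se^{-1/2}\big)\otimes q_{k-1}^Tq_{k-1}.
\end{equation}
At the two ends, $q_0^Tq_0=\Sx/\Tr\Sx$ and $p_Dp_D^T=\Se/\Tr\Se$. At a minimizer, everything else in \eqref{eq:Knorm} is given by \eqref{eq:gram} and \eqref{eq:equal}, and the result is $K=K_*$. By Lemma~\ref{lem:hessian}, this determines the nonzero eigenvalues of $H$. The size of $H$ is fixed by the architecture, so the whole spectrum is determined. Since $\Tr N=1$,
\[
T=\Tr K_*=(D-1)\frac{\tau}{s}\Tr[\Se^{-1}LSL^T]+\frac{d_y\,\tau}{\Tr\Se},
\]
which is \eqref{eq:T}.

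None of $\cM$, $T$ and $r$ depends on $\Se$, so to minimize $T$ we may take $\Se=I$. Then $T=\Tr K=\Phi$ and $s=\Tr\hat S$, and the identity $\min_{\cM}\Phi=D\tau$ is \eqref{eq:Tmin}.

\medskip
Finally, suppose that $V'=0$. The zero network lies in $\cM$ and has $\Phi=0$. At any minimizer, therefore, $A_k=0$ or $Q_{k-1}=0$ for each $k$. Thus $K=0$, and $H=0$ by Lemma~\ref{lem:hessian}. Since $T=\Tr K\ge0$ everywhere, both sides of \eqref{eq:T} and of \eqref{eq:Tmin} are zero.
\end{proof}

\subsection{Proof of Corollary \ref{cor:eig}}

\begin{proof}
Choose an orthogonal $U$ with $U^TGU=\mathrm{diag}(g_1,\dots,g_{d_y})$. By \eqref{eq:Kstar}, the matrix $(U\otimes I)^TK_*(U\otimes I)$ is block diagonal, with blocks $C_1,\dots,C_{d_y}$. Since $\Sx\succeq0$, $N\succeq0$ and $D\ge2$, we have $C_i\preceq C_1$ for every $i$.
\end{proof}

\end{document}
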